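\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial-Time Learning and Near-Optimal Trade-offs for\\ Data-Driven Projections in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can we efficiently learn, from past linear programs (LPs), a low-dimensional subspace in which future LPs can be solved well?
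Work on \emph{data-driven projections} has shown that a projection matrix with good training performance generalizes, but has relied on heuristics to find such a matrix.
This paper gives a polynomial-time learner that competes with the best projection.
Consider any distribution of LPs with $n$ variables, $m$ constraints, and \emph{width} $\rho$, a parameter that measures how asymmetric and how variable the feasible regions are.
From $\tilde\Ord(n/\eps+1/\eps^2)$ instances, the learner computes a projection to $\Ord(k\rho\eps^{-2}\log(m/\eps))$ dimensions whose expected normalized objective value is at least that of the best $k$-dimensional projection minus $\eps$.
Recovered solutions are exactly feasible, and the sample size does not depend on $k$.
The output is a Gaussian random matrix whose covariance is learned by convex optimization.
Two lower bounds complement this result.
On the computational side, neither $\rho$ nor $\log m$ can be raised to a power below one in the reduced dimensionality, unless NP has randomized quasi-polynomial-time algorithms.
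On the statistical side, the sample size $N$ can be traded against the reduced dimensionality $K$, and for constant width and accuracy the optimal trade-off is $NK=\tilde\Theta(nk)$.
\end{abstract}

\section{Introduction}
Many applications solve a long series of related linear programs (LPs).
One way to save time, whichever solver is used, is to restrict the variables to a low-dimensional subspace.
The subspace may be drawn at random \cite{Vu,Poirion,Akchen}, but it then ignores what the instances have in common.
Sakaue and Oki \cite{SO} proposed to learn it from past instances.
They proved that $\tilde\Ord(nk^2/\eps^2)$ instances suffice to estimate the performance of all $n\times k$ projection matrices simultaneously, and they observed large gains over random projections in experiments.

Their bound certifies a good matrix once one has been found, but it does not say how to find one.
The training problem is non-convex, and their PCA- and gradient-based methods have no guarantee relative to the best projection.
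To our knowledge, subsequent work has left the basic question open: \emph{if a good $k$-dimensional projection exists, can we learn a comparably good projection of low dimensionality in polynomial time, and from how much data?}

\subsection{Our contribution}
We answer this question in terms of the \emph{width} $\rho$ of the instance family (Assumption~\ref{as:width}).
The width is invariant under linear changes of variables and equals one for a fixed origin-symmetric feasible region.
Objective values are normalized to $[-1,1]$ in this overview.

\textbf{Polynomial-time learning.}
We give a learner that outputs
\[
K_0=\Ord\bigl(k\rho\,\eps^{-2}\log(m/\eps)\bigr)
\]
columns and loses at most $\eps$ against the best matrix with $k$ columns (Theorem~\ref{thm:main}).
The objective, the constraint matrix, and the right-hand side may all vary, and optimal solutions need not lie near a low-dimensional subspace.
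The method also works online, on an arbitrary sequence of instances (Theorem~\ref{thm:online}).
It learns only a covariance matrix and draws independent Gaussian columns.
Thus, for bounded width, random projections can match the best data-driven ones at a modest cost in dimensionality, once their covariance is learned.

\textbf{Sample size.}
The learner uses $\tilde\Ord(n/\eps+1/\eps^2)$ instances, regardless of $k$.
If $K\ge K_0$ columns are allowed, the first term shrinks by the factor $K/K_0$.
For constant $\rho$ and $\eps$, this gives $N=\tilde\Ord(nk/K)$ when $K\le n$.
Conversely, for $K\le n/4$ every learner needs $\Omega(nk/K)$ instances, even with unlimited computation (Theorem~\ref{thm:sample-lb}).
The main technical step for the upper bound is Lemma~\ref{lem:rounding}, which shows that $\beta$ times more Gaussian columns absorb a covariance error of log-determinant divergence $\beta$.

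\textbf{Computational lower bound.}
The product $k\rho\log m$ is optimal for efficient learners up to an arbitrarily small power of $\rho\log m$, unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).
This holds even when only the objective varies and any polynomial dependence on $1/\eps$ is permitted.
In particular, the dependence on the width cannot be removed.

\subsection{Related work}
\textbf{Data-driven projections.}
The model of \cite{SO} belongs to data-driven algorithm design \cite{GR}.
Iwata and Sakaue \cite{IS} generate instance-dependent projections with a neural network, and Nguyen and Nguyen \cite{NN} extend the generalization analysis to quadratic programs.
The closest algorithmic guarantees are those of Ye, Amin, and Ozdaglar \cite{YAO} and Ye and Bennouna \cite{YB}.
For a fixed feasible region, they efficiently learn the span of differences of optimal solutions, with failure probability $\tilde\Ord(d^\star/N)$, where $d^\star$ is the dimension of that span.
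They obtain exact optimality and need no width bound.
However, $d^\star$ can be $n-1$ when one column is nearly optimal, as for slight perturbations of the objective $x_1$ over a cube.
We compete with the best projection of a prescribed dimensionality and allow constraints to vary.

\textbf{Convex relaxations of rank.}
Lee and Shraibman \cite{LS} approximate the approximate rank of a matrix by combining a factorization norm with a random projection.
Our relaxation and rounding follow the same outline.
Gaussian rounding with a $\log m$ loss is familiar from Nemirovski, Roos, and Terlaky \cite{NRT}, who use random signs.
Log-determinant regularization is an established tool in online matrix learning \cite{Davis,Christiano}, and our telescoping argument is a form of the be-the-leader argument \cite{KV}.
The two-parameter width resembles that of multiplicative weights methods \cite{AHK}.
What we add is a relaxation whose loss is linear in the asymmetry, and a rounding lemma that applies to an instance the learner has not yet seen.

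\textbf{Hardness of approximation.}
Computing $d^\star$ is NP-hard \cite{YAO}, and hardness with a relaxed rank is known for matrix completion \cite{CH}.
Our reduction passes through convex quadratic maximization over a polytope, whose inapproximability is studied in \cite{Brieden,BLN}.
It combines the PCP of Minzer and Zheng \cite{MZ} with the collision value of Dinur and Steurer \cite{DS}.
To amplify the gap without losing in the exponent, we use a polytope similar to the sequence form of a game \cite{KMS}.

\textbf{Notation.}
Logarithms are natural, and $\tilde\Ord$ hides logarithmic factors.
We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $[q]$ for $\{1,\dots,q\}$.
For $M\succ0$, the conditions $xx^\top\preceq rM$ and $x^\top M^{-1}x\le r$ are equivalent.
A \emph{standard Gaussian matrix} has independent $N(0,1)$ entries.

\section{Projected LPs}
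An instance $\pi=(c,A,b)\in\R^n\times\R^{m\times n}\times\R^m$ asks to maximize $c^\top x$ over $\X_\pi=\{x\in\R^n: Ax\le b\}$.
Given a matrix $P$ with $n$ rows, we substitute $x=Py$ and solve the smaller LP, whose value is
\[
u(P,\pi)=\max\{c^\top Py : APy\le b\}.
\]
If $y$ solves this LP, the \emph{recovered solution} $Py$ belongs to $\X_\pi$.
The choice of $P$ therefore affects the objective value but never feasibility.

\section{Learning problem}
Let $\Pi$ be a family of instances and $\Dcal$ an unknown distribution on it.
Define
\[
\bar u(P)=\E_{\pi\sim\Dcal}[u(P,\pi)]
\qquad\text{and}\qquad
\OPT_k=\sup\{\bar u(P):P\in\R^{n\times k}\}.
\]
From i.i.d.\ instances, we wish to compute $P\in\R^{n\times K}$ with $\bar u(P)$ nearly as large as $\OPT_k$ and with $K$ as small as possible.

\begin{assumption}\label{as:width}
There are $H>0$ and $\ell,\kappa\ge1$ such that, for all $\pi=(c,A,b)\in\Pi$ and $\pi'\in\Pi$,
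(i) $b>0$ and $\X_\pi$ is bounded,
(ii) $|c^\top x|\le H$ for all $x\in\X_\pi$, and
(iii) $-\kappa b\le Ax\le \ell b$ for all $x\in\X_{\pi'}$.
We call $\rho=\ell\kappa$ the \emph{width}.
The learner knows $H$ and $\rho$.
\end{assumption}

Any upper bound on the width can be used, since we may increase $\kappa$.
Condition~(iii) says that $\X_{\pi'}\subseteq\ell\X_\pi$ and $-\X_{\pi'}\subseteq\kappa\X_\pi$.
It involves no Euclidean condition number.

\begin{remark}[Choice of the origin]
If the origin is feasible but lies on the boundary, it suffices that Assumption~\ref{as:width} holds after moving the origin to a known point $z$.
Write $u'$ for the values in the translated instances.
Then $u'([P,z],\pi)\ge u(P,\pi)-c^\top z$ and $u([P,z],\pi)\ge u'(P,\pi)+c^\top z$ for every $P$, where $[P,z]$ is $P$ with the column $z$ appended.
We can thus run the learner on the translated instances with $k+1$ in place of $k$ and append $z$ to its output.
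\end{remark}

\begin{remark}[Examples]
Range constraints $-d\le Bx\le d$ have width at most $\lambda^2$ if $B$ is fixed and each entry of $d$ varies within a factor $\lambda$.
Fractional knapsack constraints $0\le x\le\ones$, $Bx\le d$ with $B\ge0$ and $d\ge\theta B\ones>0$, where $\theta\le1$, have width at most $4/\theta^2$ around $z=(\theta/2)\ones$.
Here $B$ and $d$ may otherwise change arbitrarily.
For a fixed full-dimensional polytope, we have $\ell=1$, and the smallest $\kappa$ over all origins is its Minkowski asymmetry.
This number lies in $[1,n]$, and a best origin can be found by linear programming \cite{BF}.
\end{remark}

In Sections~\ref{sec:method} and~\ref{sec:generalization}, we rescale so that $b=\ones$ and $H=1$.
A \emph{row} is a row of the rescaled constraint matrix, written as a column vector.
Note that $u(P,\pi)\in[0,1]$.

\section{Learning method}\label{sec:method}
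Fix $\gamma\in(0,1/10]$, and set
\begin{equation}\label{eq:params}
K_0=\bigl\lceil 64k\rho\gamma^{-2}\log(2m/\gamma)\bigr\rceil,\qquad K\ge K_0,\qquad \beta=K/K_0.
\end{equation}
We compare positive definite matrices by the log-determinant divergence
\[
D(M',M)=\tr(M^{-1}M')-\log\det(M^{-1}M')-n=\sum_{j=1}^n\psi(\lambda_j),
\]
where $\psi(\lambda)=\lambda-1-\log\lambda\ge0$ and the $\lambda_j$ are the eigenvalues of $M^{-1}M'$.
We will use that
\begin{equation}\label{eq:psi}
\psi(\lambda)\ge\lambda/2-1 \ \text{ for all }\lambda>0,
\qquad
\psi(\lambda)>1/6 \ \text{ for }\lambda\notin[1/2,2].
\end{equation}

\subsection{Convex relaxation}
We replace the projection matrix with a covariance matrix $M\succ0$, and we replace $u$ with
\begin{equation}\label{eq:F}
F(M,\pi)=\max\bigl\{c^\top x:\ xx^\top\preceq k\rho M,\ \ a^\top x+\gamma(1+a^\top Ma)\le1\ \text{ for all rows $a$ of $\pi$}\bigr\}.
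\end{equation}
The value is $-\infty$ if no such $x$ exists.
The first constraint makes $x$ easy to approximate by a combination of samples from $N(0,M)$, and the second reserves slack for the approximation error.
Both are jointly convex in $(M,x)$, so $F(\cdot,\pi)$ is concave.
Also, $F\le1$, because every such $x$ lies in $\X_\pi$.

One instance $\pi_0$, with rows $a_1^0,\dots,a_m^0$, is used for initialization.
These rows span $\R^n$.
In polynomial time, we can find a probability vector $p$ such that $W=\sum_ip_ia_i^0(a_i^0)^\top$ is invertible and $(a_i^0)^\top W^{-1}a_i^0\le2n$ for all $i$ \cite{Khachiyan}.
Put
\[
Q=W^{-1}/(2n)\qquad\text{and}\qquad M_0=2\rho Q.
\]
The ellipsoid $\{x:xx^\top\preceq Q\}$ lies in $\X_{\pi_0}$, and the extreme values of $a^\top x$ on it are $\pm\sqrt{a^\top Qa}$.
Condition~(iii) therefore gives
\begin{equation}\label{eq:Q}
a^\top Qa\le\min\{\ell,\kappa\}^2\le\rho\qquad\text{for every row $a$ of every instance}.
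\end{equation}

To show that \eqref{eq:F} relaxes the original problem, we use the following form of the Kiefer--Wolfowitz theorem.

\begin{lemma}[\cite{KW}]\label{lem:KW}
Let $T$ be a nonempty finite subset of a linear subspace of dimension at most $k$.
There is a probability distribution $\mu$ on $T$ such that $\Sigma=\E_{x\sim\mu}[xx^\top]$ satisfies $xx^\top\preceq k\Sigma$ for all $x\in T$.
\end{lemma}

\begin{lemma}\label{lem:relax}
For any $\pi_1,\dots,\pi_N\in\Pi$ and $P^*\in\R^{n\times k}$, there is $M^*\succ0$ such that
\[
D(M^*,M_0)\le2n\log(2\rho)
\qquad\text{and}\qquad
F(M^*,\pi_t)\ge u(P^*,\pi_t)-4\gamma\quad(t=1,\dots,N).
\]
\end{lemma}
\begin{proof}
Let $x_t$ be a recovered solution of $\pi_t$ under $P^*$.
Apply Lemma~\ref{lem:KW} to $\{x_1,\dots,x_N\}$, and define
\[
M^*=(\Sigma+Q)/\rho,\qquad w=(1/\ell-1/\kappa)\,\E_{x\sim\mu}[x].
\]
For any row $a$ of any instance, condition~(iii) gives $\E_\mu[(\ell-a^\top x)(\kappa+a^\top x)]\ge0$, as in the Bhatia--Davis variance bound \cite{BD}.
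Dividing by $\rho$ yields
\[
a^\top\Sigma a/\rho\le1-a^\top w.
\]
Hence $w$ is feasible for every instance, and $a^\top M^*a\le2-a^\top w$ by \eqref{eq:Q}.

Consider $x_t'=(1-3\gamma)x_t+\gamma w$.
Every row $a$ of $\pi_t$ satisfies
\[
a^\top x_t'+\gamma(1+a^\top M^*a)\le(1-3\gamma)+\gamma a^\top w+\gamma(3-a^\top w)=1.
\]
Jensen's inequality and $|1/\ell-1/\kappa|\le1$ imply $ww^\top\preceq\Sigma$.
Thus the convex set $\{x:xx^\top\preceq k\Sigma\}$ contains $x_t$, $w$, and $0$, and so it contains $x_t'$.
Since $k\Sigma\preceq k\rho M^*$, the point $x_t'$ is feasible in \eqref{eq:F}.
By condition~(ii), its objective value is at least $(1-3\gamma)u(P^*,\pi_t)-\gamma\ge u(P^*,\pi_t)-4\gamma$.

It remains to bound the divergence.
Since $|(a_i^0)^\top x_t|\le\rho$, we have $\tr(Q^{-1}\Sigma)=2n\sum_ip_i(a_i^0)^\top\Sigma a_i^0\le2n\rho^2$.
Hence $\tr(M_0^{-1}M^*)\le(2n\rho^2+n)/(2\rho^2)\le3n/2$.
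Moreover, $M^*\succeq Q/\rho=M_0/(2\rho^2)$.
Therefore $D(M^*,M_0)\le n/2+n\log(2\rho^2)\le2n\log(2\rho)$.
\end{proof}

\subsection{Gaussian rounding}
The learner must draw $P$ before it sees the next instance.
It holds an approximation $\tilde M$ of its current covariance $M$, whereas the covariance that suits the next instance is some other matrix $M'$.
If $D(M',M)\le\beta$, then $\tilde M$ is too small by at most a factor $\Ord(\beta)$ in any direction, and it is much too large in only $\Ord(\beta)$ directions.
The extra columns compensate for the first error by averaging, and they allow us to cancel the noise in those few directions exactly.

\begin{lemma}\label{lem:rounding}
Let $M,M',\tilde M\succ0$ satisfy $D(M',M)\le\beta$ and $M/2\preceq\tilde M\preceq2M$.
Let $P=\tilde M^{1/2}G$, where $G$ is an $n\times K$ standard Gaussian matrix.
For every $\pi\in\Pi$, we have $u(P,\pi)\ge F(M',\pi)$ with probability at least $1-\gamma$.
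\end{lemma}
\begin{proof}
We may assume $F(M',\pi)>0$.
Let $x$ attain this value in \eqref{eq:F}.

By \eqref{eq:psi}, all eigenvalues of $M^{-1}M'$ are at most $2\beta+2\le4\beta$, and at most $6\beta$ of them are below $1/2$.
Replacing $M$ with $\tilde M$ changes each quotient $z^\top M'z/z^\top Mz$ by at most a factor of two.
By the Courant--Fischer theorem, all eigenvalues of
\[
S=\tilde M^{-1/2}M'\tilde M^{-1/2}
\]
are at most $8\beta$, and at most $6\beta$ of them are below $1/4$.
The vector $v=\tilde M^{-1/2}x$ satisfies $vv^\top\preceq k\rho S$, so $\|v\|^2\le8\beta k\rho$.

Consider the span of $v$, $\tilde M^{1/2}c$, and the eigenvectors of $S$ with eigenvalues below $1/4$.
Let the columns of $Y\in\R^{n\times d}$ be an orthonormal basis of this span.
Then $1\le d\le6\beta+2\le K/16$.
The orthogonal projector $R=I-YY^\top$ is dominated by the projector onto the remaining eigenvectors of $S$, and hence
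\begin{equation}\label{eq:R}
R\preceq4S.
\end{equation}

The matrix $G_1=Y^\top G$ is a $d\times K$ standard Gaussian matrix, and it is independent of $RG$.
Its smallest singular value is at least $\sqrt K-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$, for any $s>0$ \cite[Theorem~II.13]{DaSz}.
Taking $s=\sqrt K/4$, we see that it is at least $\sqrt K/2$ except with probability $e^{-K/32}\le\gamma/2$.
Condition on such a $G_1$, and let $y$ be the minimum-norm solution of $G_1y=Y^\top v$.
Then
\begin{equation}\label{eq:y}
\|y\|^2\le\frac{4\|v\|^2}{K}\le\frac{32k\rho}{K_0}\le\frac{\gamma^2}{2\log(2m/\gamma)}.
\end{equation}
Since $YY^\top Gy=YY^\top v=v$, we obtain
\[
Py=x+\xi,\qquad\text{where}\quad\xi=\tilde M^{1/2}RGy.
\]
We have $c^\top\xi=0$, because $R\tilde M^{1/2}c=0$.
For each row $a$ of $\pi$, the variable $a^\top\xi$ is conditionally a centered Gaussian.
By \eqref{eq:R} and \eqref{eq:y}, its variance is
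\[
\|y\|^2\,a^\top\tilde M^{1/2}R\tilde M^{1/2}a\le4\|y\|^2\,a^\top M'a\le\frac{2\gamma^2\,a^\top M'a}{\log(2m/\gamma)}.
\]
Thus $a^\top\xi>2\gamma\sqrt{a^\top M'a}$ has probability at most $\gamma/(2m)$.
By a union bound, with overall probability at least $1-\gamma$, all rows satisfy
\[
a^\top Py\le a^\top x+2\gamma\sqrt{a^\top M'a}\le a^\top x+\gamma(1+a^\top M'a)\le1.
\]
In that case $y$ is feasible for the projected LP, and $c^\top Py=F(M',\pi)$.
\end{proof}

The vector $y$ and the matrix $M'$ appear only in the analysis.
At test time, we simply pass the projected LP to a solver.

\subsection{Learning the covariance}
Given $\pi_1,\pi_2,\dots$, define for $t\ge0$ the concave function
\[
J_t(M)=\sum_{s=1}^tF(M,\pi_s)-\frac1\beta D(M,M_0),
\]
and let $M_t$ be its maximizer.
For $t=0$, this agrees with the earlier definition of $M_0$.
The method repeats the following two steps for $t=1,\dots,N$.
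\begin{enumerate}
\item Compute $\tilde M_{t-1}\succ0$ with $J_{t-1}(\tilde M_{t-1})\ge J_{t-1}(M_{t-1})-1/(6\beta)$.
\item Draw a fresh $n\times K$ standard Gaussian matrix $G_t$, and output $P_t=\tilde M_{t-1}^{1/2}G_t$.
\end{enumerate}
Note that $P_t$ does not depend on $\pi_t$.
Appendix~\ref{app:time} shows that $M_t$ exists and that Step~1 takes deterministic polynomial time.
We track progress by
\[
\Delta_t=\max\{0,\ J_t(M_t)-J_{t-1}(M_{t-1})\},
\]
which depends only on $\pi_0,\dots,\pi_t$.

\begin{lemma}\label{lem:progress}
For any $\pi_0,\dots,\pi_N\in\Pi$ and $P^*\in\R^{n\times k}$, the following hold.
\begin{enumerate}
\item[(a)] $\Delta_t\in[0,1]$ and $\E_{G_t}[u(P_t,\pi_t)]\ge\Delta_t-\gamma$ for every $t$.
\item[(b)] $\sum_{t=1}^N\Delta_t\ge\sum_{t=1}^Nu(P^*,\pi_t)-4\gamma N-2n\log(2\rho)/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first verify the standard inequality
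\begin{equation}\label{eq:three}
J_t(M)\le J_t(M_t)-D(M,M_t)/\beta\qquad(M\succ0).
\end{equation}
The function $f=J_t+D(\cdot,M_t)/\beta$ is concave, since $D(\cdot,M_t)-D(\cdot,M_0)$ is affine.
Suppose $J_t(M)$ is finite, and put $M(s)=M_t+s(M-M_t)$ for $s\in(0,1)$.
Concavity of $f$ and optimality of $M_t$ give
\[
s\bigl(f(M)-f(M_t)\bigr)\le f(M(s))-f(M_t)\le D(M(s),M_t)/\beta=\Ord(s^2).
\]
Letting $s\to0$ proves \eqref{eq:three}.

By \eqref{eq:three}, Step~1 ensures $D(\tilde M_{t-1},M_{t-1})\le1/6$.
Hence $M_{t-1}/2\preceq\tilde M_{t-1}\preceq2M_{t-1}$ by \eqref{eq:psi}.
Applying \eqref{eq:three} to $J_{t-1}$ at $M_t$ also gives
\[
J_t(M_t)-J_{t-1}(M_{t-1})\le F(M_t,\pi_t)-D(M_t,M_{t-1})/\beta.
\]
If $\Delta_t=0$, then (a) is trivial.
Otherwise, $\Delta_t\le F(M_t,\pi_t)\le1$ and $D(M_t,M_{t-1})\le\beta$.
Lemma~\ref{lem:rounding} with $M=M_{t-1}$ and $M'=M_t$ then yields $\E_{G_t}[u(P_t,\pi_t)]\ge(1-\gamma)\Delta_t\ge\Delta_t-\gamma$.

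For (b), we have $J_0(M_0)=0$, so $\sum_t\Delta_t\ge J_N(M_N)\ge J_N(M^*)$.
Now apply Lemma~\ref{lem:relax}.
\end{proof}

Summing (a) and using (b), we obtain an online guarantee.

\begin{theorem}\label{thm:online}
For every fixed sequence $\pi_0,\dots,\pi_N\in\Pi$ and every $P^*\in\R^{n\times k}$,
\[
\E\sum_{t=1}^Nu(P_t,\pi_t)\ \ge\ \sum_{t=1}^Nu(P^*,\pi_t)-5\gamma HN-\frac{K_0}{K}\cdot2Hn\log(2\rho).
\]
\end{theorem}

\section{Generalization bound}\label{sec:generalization}
We now return to i.i.d.\ instances and select one of $P_1,\dots,P_N$ on held-out data.
This gives our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:width} holds, and let $k\ge1$ and $\eps,\delta\in(0,1)$.
Let $K_0=\Ord(k\rho\eps^{-2}\log(m/\eps))$ be given by \eqref{eq:params} with $\gamma=\eps/10$.
For every $K\ge K_0$, there is a randomized algorithm that draws
\[
\Ord\left(\frac{K_0}{K}\cdot\frac{n\log(2\rho)}{\eps}+\frac1{\eps^2}\log\frac{2n\rho}{\eps\delta}\right)
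\]
instances from any distribution $\Dcal$ on $\Pi$ and outputs $\hat P\in\R^{n\times K}$ such that
\[
\bar u(\hat P)\ge\OPT_k-\eps H
\]
with probability at least $1-\delta$.
Its running time is polynomial in $K$ and the total length of its input.
\end{theorem}
\begin{proof}
Run the method of Section~\ref{sec:method} with
\[
N=\left\lceil\max\left\{\frac{2n\log(2\rho)}{\beta\gamma},\ \frac{9\log(2/\delta)}{2\gamma^2}\right\}\right\rceil.
\]
Then draw $\lceil\log(4N/\delta)/(2\gamma^2)\rceil$ further instances, and let $\hat P$ be the matrix $P_t$ with the largest average value on them.

Fix $P^*\in\R^{n\times k}$ with $\bar u(P^*)\ge\OPT_k-\gamma$, and put
\[
Z_t=\bar u(P_t)-\Delta_t+u(P^*,\pi_t)\in[-1,2].
\]
Condition on $\pi_0,\dots,\pi_{t-1}$ and $G_1,\dots,G_{t-1}$.
Then $P_t$ and $\pi_t$ are independent, so $\bar u(P_t)$ and $u(P_t,\pi_t)$ have the same conditional expectation.
By Lemma~\ref{lem:progress}(a), the conditional expectation of $Z_t$ is at least $\bar u(P^*)-\gamma$.
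The Azuma--Hoeffding inequality gives $\frac1N\sum_tZ_t\ge\bar u(P^*)-2\gamma$, except with probability $e^{-2N\gamma^2/9}\le\delta/2$.

By Lemma~\ref{lem:progress}(b) and the choice of $N$, we always have $\frac1N\sum_t(\Delta_t-u(P^*,\pi_t))\ge-5\gamma$.
Adding the two inequalities gives
\[
\max_t\bar u(P_t)\ge\frac1N\sum_{t=1}^N\bar u(P_t)\ge\OPT_k-8\gamma.
\]
Finally, by Hoeffding's inequality, all $N$ held-out averages are within $\gamma$ of their expectations, except with probability $\delta/2$.
The selection therefore loses at most $2\gamma$, and $\bar u(\hat P)\ge\OPT_k-10\gamma$.
\end{proof}

\begin{remark}[Relation to uniform convergence]
The $\Omega(nk)$ lower bound of \cite{SO} concerns estimating $\bar u(P)$ for all $P$ at once, over unrestricted instances.
Our learner never does this.
It uses additional columns in place of additional data, and the next section shows that it does so at a nearly optimal rate.
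\end{remark}

\section{Lower bounds}
Both lower bounds use instances that differ only in their objectives.
They rest on a second application of Lemma~\ref{lem:KW}, which limits what any $K$-dimensional subspace can achieve.

\begin{lemma}\label{lem:moment}
If all instances have the same feasible polytope $\X\ni0$, then
\[
\OPT_K\le\Bigl(K\max_{x\in\X}\E_c[(c^\top x)^2]\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
Given $P\in\R^{n\times K}$, apply Lemma~\ref{lem:KW} to the vertices of $\X\cap\mathrm{range}(P)$.
One of these vertices attains $u(P,\pi)$, so $u(P,\pi)^2\le K\,\E_{x\sim\mu}[(c^\top x)^2]$.
The distribution $\mu$ does not depend on $c$.
Take the expectation over $c$ and use Jensen's inequality.
\end{proof}

\subsection{Lower bound on the sample size}
The following bound applies to all learners, whatever their running time.
The proof is in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:sample-lb}
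Let $k,K,N\ge1$ and $K\le n/4$.
For every possibly randomized learner that maps $N$ instances to $\hat P\in\R^{n\times K}$, there is a distribution of LPs over $[-1,1]^n$, with $\rho=H=\OPT_k=1$, such that
\[
\E[\bar u(\hat P)]\le\OPT_k-\min\left\{\frac14,\ \frac{nk}{64KN}\right\}.
\]
\end{theorem}

The guarantee of Theorem~\ref{thm:main} with $\delta\le\eps<1/8$ implies an expected loss of at most $2\eps$, and thus it requires $NK\ge nk/(128\eps)$.
For constant $\rho$, $\eps$, and $\delta$, the sample size in Theorem~\ref{thm:main} is therefore optimal up to a factor $\Ord(\log m)$ throughout the range $K_0\le K\le n/4$.

\subsection{Lower bound on the reduced dimensionality}
With unlimited computation, $k$ columns suffice \cite{SO}.
The next reduction shows that efficient learners need nearly all the additional columns that ours uses.
Appendix~\ref{app:hard} proves it and its corollary.

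\begin{theorem}\label{thm:hard}
For every $\tau\in(0,1)$, there is an integer $C$ with the following property.
Given a 3-CNF formula of size $s\ge2$ and integers $k,\rho\ge1$ and $\Lambda\ge\log^C(2k\rho s)$, we can construct in time $2^{\Ord(\Lambda)}$ an explicit finitely supported distribution of LPs with a common feasible region, width at most $\rho$, $H=1$, and $\log m\le\Lambda$, such that:
\begin{itemize}
\item if the formula is satisfiable, then $\OPT_k\ge(\rho\Lambda)^{-\tau}$;
\item otherwise, $\OPT_K\le\sqrt{K/(k(\rho\Lambda)^{1-\tau})}$ for every $K$.
\end{itemize}
\end{theorem}

The gap persists up to $K=k(\rho\Lambda)^{1-5\tau}$.
Since $k$, $\rho$, and $\Lambda$ can be chosen separately, the three factors in $k\rho\log m$ do multiply.

Call a learner \emph{efficient} if, under Assumption~\ref{as:width}, it outputs a rational matrix $P$ with $\bar u(P)\ge\OPT_k-\eps H$ with probability at least $2/3$, in time polynomial in $k$, $\rho$, $1/\eps$, and the bit length of an instance.

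\begin{corollary}\label{cor:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}(s)})$, where $s$ is the input size.
For any constants $B\ge1$ and $\zeta\in(0,1]$, no efficient learner always uses at most $B\rho^{1-\zeta}(k\eps^{-1}\log m)^B$ columns, and none always uses at most $B(\log m)^{1-\zeta}(k\rho/\eps)^B$ columns.
\end{corollary}

\section{Conclusion}
We have shown that a Gaussian projection with a learned covariance competes with the best $k$-dimensional projection for LPs.
It can be computed in polynomial time from a number of instances that is nearly linear in $n$ and independent of $k$.
Apart from the dependence on the accuracy, its dimensionality is nearly optimal among efficient learners under a standard complexity assumption.
For constant width and accuracy, its trade-off between data and dimensionality is nearly optimal among all learners.

\section{Limitations and discussions}
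Our guarantee reduces the dimensionality only when $k\rho\eps^{-2}\log(m/\eps)$ is small compared with $n$.
It says nothing for a simplex, whose width is at least $n$, and we do not claim that it explains the experiments of \cite{SO}.
Corollary~\ref{cor:hard} excludes a general improvement, but particular wide families may admit other methods.
Our error is additive, and $H$ bounds the objective from both sides, whereas \cite{SO} needs only an upper bound.

We have not determined the optimal dependence on $\eps$, or the dependence of the sample size on a growing width.
We also do not address the pseudo-dimension gap of \cite{SO}.
Finally, our constants are large, training solves semidefinite problems over $n\times n$ matrices, and we have run no experiments.
Whether cheaper covariance updates retain the guarantees is a natural next question.

\appendix

\section{Proof of the lower bound on the sample size}\label{app:sample}
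Choose $\lfloor n/(4K)\rfloor$ disjoint blocks of $4K$ coordinates each, and draw $\sigma_1,\dots,\sigma_k\in\{\pm1\}^n$ independently and uniformly.
A \emph{type} is a pair $(j,I)$ of an index $j\in[k]$ and a block $I$.
Its objective vector equals $\sigma_j/(4K)$ on $I$ and zero elsewhere.
There are $T\ge nk/(8K)$ types.
The distribution $\Dcal$ gives probability $p=\min\{1/T,1/(2N)\}$ to each type, and it gives the remaining probability to the objective $x_1$.
Every instance has optimal value one over the cube, and $[\sigma_1,\dots,\sigma_k]$ attains it.
Thus $\rho=H=\OPT_k=1$.

A given type is absent from the sample with probability at least $1-Np\ge1/2$.
Conditioned on its absence, the signs of its objective $c$ are uniform and independent of $\hat P$.
They satisfy $\E[(c^\top x)^2]\le1/(4K)$ for all $x\in[-1,1]^n$.
By Lemma~\ref{lem:moment}, the conditional expected value of $\hat P$ on this type is at most $1/2$.
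No instance has value above one, so
\[
\E[1-\bar u(\hat P)]\ge\frac{Tp}{4}\ge\min\left\{\frac14,\frac{nk}{64KN}\right\}.
\]
This expectation includes the signs, so some fixed choice of signs satisfies the same bound.
This proves Theorem~\ref{thm:sample-lb}. \qed

\section{Proof of the lower bound on the reduced dimensionality}\label{app:hard}
A \emph{projection game} consists of a bipartite multigraph with sides $V$ and $V'$, and a map $\phi_e:[q]\to[q]$ for each edge $e$.
Its value $\val$ is the maximum, over labelings $\sigma:V\to[q]$ and $\sigma':V'\to[q]$, of the fraction of edges $e=(v,v')$ with $\phi_e(\sigma(v))=\sigma'(v')$.

\begin{theorem}[{\cite[Theorem~1.3]{MZ}}]\label{thm:MZ}
For every $\eta>0$, there are arbitrarily large constants $q$ for which it is NP-hard to distinguish projection games with $\val\ge1-\eta$ from those with $\val\le q^{-(1-\eta)}$.
\end{theorem}

We have padded both alphabets to size $q$, by duplicating labels for $V$ and adding unused labels for $V'$.
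This preserves the value.

\paragraph{Objectives from one game.}
Let $v'\in V'$ be the endpoint of a uniformly random edge, and let $\chi:[q]\to\{\pm1\}$ be independent and uniform.
Define a random vector $g\in\R^{V\times[q]}$ by
\[
g_{v,\alpha}=\frac1{\deg v'}\sum_{e=(v,v')}\chi(\phi_e(\alpha)).
\]
Its distribution is symmetric under negation, it satisfies $\sum_v\max_\alpha|g_{v,\alpha}|\le1$, and $\Gamma=\E[gg^\top]$ has nonnegative entries.
For a labeling $\sigma$, let $\ones_\sigma$ be the indicator vector of $\{(v,\sigma(v)):v\in V\}$.
Let $p^\sigma_{v'}$ be the distribution of $\phi_e(\sigma(v))$ for a uniform edge $e=(v,v')$ at $v'$.
Then
\[
\ones_\sigma^\top\Gamma\ones_\sigma=\E_{v'}\|p^\sigma_{v'}\|^2
\qquad\text{and}\qquad
\val=\max_\sigma\E_{v'}\|p^\sigma_{v'}\|_\infty.
\]
Every probability vector $p$ satisfies $\|p\|_\infty^2\le\|p\|^2\le\|p\|_\infty$.
As in \cite{DS}, the collision value $\nu=\max_\sigma\ones_\sigma^\top\Gamma\ones_\sigma$ therefore satisfies
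\begin{equation}\label{eq:collision}
\val^2\le\nu\le\val.
\end{equation}

\paragraph{Amplification.}
Let $k'\in(k/2,k]$ be a power of two, and let $h_1,\dots,h_{k'}\in\{\pm1\}^{k'}$ be the rows of a Hadamard matrix.
Put $c_0=h_i/k'$ for a uniform $i\in[k']$, and $c_j=g^{(j)}\otimes c_{j-1}$, where the $g^{(j)}$ are fresh independent copies of $g$.
A vector $x$ in the space of $c_j$ consists of blocks $x_{v,\alpha}$ in the space of $c_{j-1}$.
Define norms recursively by
\[
\|x\|_{(0)}=\|x\|_\infty,\qquad\|x\|_{(j)}=\max_{v\in V}\sum_{\alpha\in[q]}\|x_{v,\alpha}\|_{(j-1)}.
\]

\begin{lemma}\label{lem:tensor}
For all $j\ge0$ and all $x$, we have $|c_j^\top x|\le\|x\|_{(j)}$ and $\E[(c_j^\top x)^2]\le(\nu^j/k')\|x\|_{(j)}^2$.
\end{lemma}
\begin{proof}
For $j=0$, use $\|c_0\|_1=1$ and $\E[c_0c_0^\top]=I/k'^2$.
For $j\ge1$, suppose $\|x\|_{(j)}=1$, and put $r_{v,\alpha}=\|x_{v,\alpha}\|_{(j-1)}$.
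Then $\sum_\alpha r_{v,\alpha}\le1$ for each $v$, so induction gives $|c_j^\top x|\le\sum_{v,\alpha}|g^{(j)}_{v,\alpha}|\,r_{v,\alpha}\le1$.
Since $\Gamma$ has nonnegative entries, the Cauchy--Schwarz inequality and induction give
\[
\E[(c_j^\top x)^2]=\sum_{\iota,\iota'\in V\times[q]}\Gamma_{\iota\iota'}\,\E[(c_{j-1}^\top x_\iota)(c_{j-1}^\top x_{\iota'})]\le\frac{\nu^{j-1}}{k'}\,r^\top\Gamma r.
\]
Increasing the entries of $r$ until $\sum_\alpha r_{v,\alpha}=1$ for all $v$ does not decrease $r^\top\Gamma r$.
The resulting vector is a convex combination of the vectors $\ones_\sigma$.
As $\Gamma\succeq0$, convexity gives $r^\top\Gamma r\le\nu$.
\end{proof}

\paragraph{The feasible region.}
Let $t=t_1+t_2\ge1$ with $t_1,t_2\ge0$.
We describe the unit ball of $\|\cdot\|_{(t)}$ in two parts.
The outer $t_1$ levels use auxiliary variables, which increases the width.
The inner $t_2$ levels use explicit inequalities, which increases $\log m$.

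Let $\mathcal F_0$ consist of the $2k'$ signed coordinate functionals.
Let $\mathcal F_j$ consist of the functionals $x\mapsto\sum_\alpha f_\alpha(x_{v,\alpha})$, where $v\in V$ and $f_1,\dots,f_q\in\mathcal F_{j-1}$.
Then $\|x\|_{(j)}=\max_{f\in\mathcal F_j}f(x)$.
For $q\ge2$, we have $|V||\mathcal F_j|\le(|V||\mathcal F_{j-1}|)^q$, and hence $|\mathcal F_j|\le(2k|V|)^{q^j}$.

For a word $\omega$ over the alphabet $V\times[q]$, let $x_\omega$ be the corresponding nested block of $x$.
Introduce a variable $w_\omega$ for each word with $1\le|\omega|\le t_1$, and let $w_\emptyset$ be the constant $1$.
The constraints are
\begin{align}
\textstyle\sum_{\alpha\in[q]}w_{\omega(v,\alpha)}&\le w_\omega&&(|\omega|<t_1,\ v\in V),\label{eq:outer}\\
f(x_\omega)&\le w_\omega&&(|\omega|=t_1,\ f\in\mathcal F_{t_2}).\label{eq:inner}
\end{align}
They imply $\|x_\omega\|_{(t-|\omega|)}\le w_\omega$, by induction from the longest words, and then $0\le w_\omega\le1$.
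Conversely, any $x$ with $\|x\|_{(t)}\le1$ is feasible with $w_\omega=\|x_\omega\|_{(t-|\omega|)}$ for nonempty $\omega$.
Thus the region is a polytope whose image in the $x$ variables is the unit ball.
Its number of constraints satisfies
\begin{equation}\label{eq:m}
\log m\le\log2+t_1\log(q|V|)+q^{t_2}\log(2k|V|).
\end{equation}

Move the origin to the point with $x=0$ and $w_\omega=(2q)^{-|\omega|}$.
At this point, every constraint in \eqref{eq:outer} and \eqref{eq:inner} has slack at least $(2q)^{-t_1}$.
At any feasible point, every slack is at most $2$.
Hence condition~(iii) holds with
\begin{equation}\label{eq:kappa}
\ell=1\qquad\text{and}\qquad\kappa=2(2q)^{t_1}-1\le(4q)^{t_1}.
\end{equation}
The random objective is $c_t^\top x$.
The translation does not change it, and $H=1$ by Lemma~\ref{lem:tensor}.

\begin{lemma}\label{lem:gap}
This distribution satisfies $\OPT_k\ge\nu^t/2$ and $\OPT_K\le\sqrt{2K\nu^t/k}$ for every $K$.
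\end{lemma}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:moment} and~\ref{lem:tensor}.
For the lower bound, let $\sigma$ attain $\nu$.
Each vector $\ones_\sigma^{\otimes t}\otimes h_i$ has $\|\cdot\|_{(t)}$-norm one, so it extends to a feasible point.
Use these $k'$ points as columns.
When $c_0=h_i/k'$, the $i$th point has objective value $Z=\prod_{j=1}^t\ones_\sigma^\top g^{(j)}$, and the origin has value zero.
The variable $Z$ is symmetric and $|Z|\le1$.
Therefore $\OPT_k\ge\E[\max\{Z,0\}]\ge\E[Z^2]/2=\nu^t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Theorem~\ref{thm:MZ} with $\eta=\tau/4$ and $q\ge4^{1/\eta}$, obtaining a game of size $s^{\Ord(1)}$.
Put $L=\log(2k\rho s)\ge\log4>1$, so that $\Lambda\ge L^C$.
Implicit constants below depend only on $\tau$, and we choose $C$ large in terms of them.

Let $t_1$ and $t_2$ be the largest integers with
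\[
(4q)^{t_1}\le\rho\qquad\text{and}\qquad q^{t_2}\log(2k|V|)\le\Lambda/2.
\]
We have $\log(2k|V|)=\Ord(L)$, so $t_2\ge1$ and $q^{t_2}=\Omega(\Lambda/L)$.
Also, $\log2+t_1\log(q|V|)=\Ord(L^2)$, which is at most $\Lambda/2$.
By \eqref{eq:m} and \eqref{eq:kappa}, we get $\log m\le\Lambda$ and width at most $\rho$.
Furthermore, $q\ge(4q)^{1-\eta}$ implies $q^{t_1}\ge(\rho/(4q))^{1-\eta}$.
Hence $q^{(1-\eta)t}=\Omega((\rho\Lambda)^{1-2\eta}/L)$, and for large $C$ we obtain
\[
q^{(1-\eta)t}\ge2(\rho\Lambda)^{1-\tau}\qquad\text{and}\qquad q^t\le\rho\Lambda.
\]

If the formula is satisfiable, \eqref{eq:collision} gives $\nu\ge(1-\eta)^2\ge1/4\ge q^{-\eta}$.
Lemma~\ref{lem:gap} then yields $\OPT_k\ge(\rho\Lambda)^{-\eta}/2\ge(\rho\Lambda)^{-\tau}$.
Otherwise, $\nu\le q^{-(1-\eta)}$, and the same lemma gives the claimed bound on $\OPT_K$.

The polytope has fewer than $m\le e^\Lambda$ variables, since it is bounded.
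There are at most $k(|V'|2^q)^t=\exp(\Ord(L\log(\rho\Lambda)))=2^{\Ord(\Lambda)}$ objectives.
All coefficients and probabilities are rational and can be listed in time $2^{\Ord(\Lambda)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Apply Theorem~\ref{thm:hard} with $\tau=\zeta/(2B+8)$, $k=1$, and $\Lambda=\lceil\log s\rceil^{2C}$.
Take $\rho=\Lambda^{\lceil2B/\zeta\rceil}$ for the first bound and $\rho=1$ for the second.
For large $s$, the condition on $\Lambda$ holds.
Choose a rational $\eps$ between $(\rho\Lambda)^{-\tau}/4$ and $(\rho\Lambda)^{-\tau}/3$.
In both cases, the supposed learner outputs a matrix $P$ with $K=\Ord((\rho\Lambda)^{1-\zeta/2+B\tau})$ columns.

If the formula is satisfiable, then $\bar u(P)\ge2\eps$ with probability at least $2/3$.
Otherwise, since $(B+3)\tau<\zeta/2$,
\[
\bar u(P)^2=\Ord\bigl((\rho\Lambda)^{-\zeta/2+(B+1)\tau}\bigr)=o(\eps^2).
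\]
We can compute $\bar u(P)$ exactly by solving one LP for each objective.
This decides satisfiability in randomized time $2^{\mathrm{polylog}(s)}$.
\end{proof}

\section{Running time of the learning method}\label{app:time}
Maximizing $J_t$ amounts to maximizing $\sum_{s\le t}c_s^\top x_s-D(M,M_0)/\beta$ over $(M,x_1,\dots,x_t)$, where $c_s$ is the objective of $\pi_s$ and each pair $(M,x_s)$ obeys the constraints in \eqref{eq:F}.
These are linear inequalities together with
\[
\begin{pmatrix}M&x_s\\x_s^\top&k\rho\end{pmatrix}\succeq0.
\]
By \eqref{eq:Q}, the point with $M=Q/\rho=M_0/(2\rho^2)$ and all $x_s=0$ is strictly feasible, and it has $D(M,M_0)\le n\log(2\rho^2)$.
Since $F\le1$, any point that is at least as good satisfies $D(M,M_0)\le D_t$, where $D_t=\beta t+n\log(2\rho^2)$.
We may therefore add the constraints
\[
e^{-D_t-1}M_0\preceq M\preceq(2D_t+2)M_0.
\]
The feasible set is now compact and the objective is continuous, so $M_t$ exists.
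It is unique because $D(\cdot,M_0)$ is strictly convex.
The set contains a ball of radius $2^{-\mathrm{poly}}$ around the above point and lies in a ball of radius $2^{\mathrm{poly}}$, and the objective is $2^{\mathrm{poly}}$-Lipschitz on it.
Here $\mathrm{poly}$ is a polynomial in $K$ and the input length.
The ellipsoid method \cite{GLS} thus finds a feasible point with additive error $1/(6\beta)$ in polynomial time.
The selection step in Theorem~\ref{thm:main} solves polynomially many LPs.

We have treated sampling from $N(0,\tilde M)$ as exact, but polynomial precision suffices.
The vector $y$ in Lemma~\ref{lem:rounding} has $\|y\|\le1$ by \eqref{eq:y}.
Suppose $P'$ approximates $P$ so that $Q^{-1/2}(P'-P)$ has operator norm at most $\theta/\sqrt\rho$.
Then \eqref{eq:Q} gives $(P'-P)y\in\theta\X_\pi$ for every $\pi\in\Pi$.
Hence $P'y/(1+\theta)$ is feasible whenever $Py$ is, and its objective value is smaller by at most $2\theta$.
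Taking $\theta=\gamma$ changes only the constants in our bounds.

\end{document}
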